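# Critically separated interpolation nodes with prescribed offsets from the Fourier grid

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Vandermonde matrix with $n$ columns whose nodes on the unit circle are at least $1/n$ of a turn apart has condition number at most $\sqrt{2n-1}$. An example of Kunis and Rolfes on the twice oversampled Fourier grid shows logarithmic growth. We study the worst case over all such node sets whose offsets from the Fourier grid lie in a fixed closed set. If the longest gap of this set exceeds $1/2$, the worst case converges to an explicit constant. If it equals $1/2$, the worst case is asymptotic to $\frac4{\pi^2}\log n$ for two offsets and to $\frac8{\pi^2}\log n$ for more than two. Otherwise it is $n^{\theta+o(1)}$, and we give a formula for $\theta$ in terms of the gaps. On the $p$-fold oversampled grid, $p\ge3$, the exact order is $n^{1/2-1/p}$. The proofs relate singular vectors to analytic functions whose boundary values stay close to a union of lines.

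## 1 Introduction and known results

Given $m,n\in\mathbb N$ and real nodes $x_1<\dots<x_m<x_{m+1}:=x_1+n$, we consider the Vandermonde matrix

$$A:=\left(\mathrm e^{2\pi\mathrm i kx_j/n}\right)_{j=1,\dots,m;\,k=0,\dots,n-1}\in\mathbb C^{m\times n}.$$

Integer nodes give rows of the Fourier matrix, and we call $x_j \bmod 1$ the *offset* of a node. In terms of the separation $q:=\frac1n\min_j(x_{j+1}-x_j)$, extremal functions and the large sieve [10, 1] lead to

$$n+1-\frac1q\le\sigma_{\min}^2A\le\sigma_{\max}^2A\le n-1+\frac1q,$$

see [3, Thm. 3.2] for this form. We call the nodes *critically separated* if $nq\ge1$, allowing strict inequality for convenience. For this class, the above gives only

$$\operatorname{cond}A\le\sqrt{2n-1}.$$

Kunis and Rolfes [8] showed that the condition number is indeed unbounded. Their example, a periodic relative of one by Ingham [6], consists of a block of integers and a block of half-integers. It satisfies $\operatorname{cond}A\ge C\log n$, and their computations suggest the constant $4/\pi^2$.

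This example uses only the offsets $0$ and $\frac12$. We ask whether it is the worst one with these offsets, and how the worst case changes when other offsets are admitted. The closest results we know are discrete versions of Kadec's $1/4$ theorem, which concern square matrices with $|x_j-j|\le\alpha$ and assume no further separation. The condition number is bounded for $\alpha<\frac14$ by [14], and

$$\operatorname{cond}A\le C_\alpha n^{4\alpha-1}\log n,\qquad \tfrac14\le\alpha<\tfrac12,$$

by [2, Thm. 1.4], where the exponent is also shown to be optimal. By deleting rows, these bounds apply to critically separated nodes with offsets in $[-\alpha,\alpha]$.

Theorem 2.9 below determines the growth of the worst case for every fixed closed set of offsets, up to a factor $n^{o(1)}$ in the polynomial regime. For critically separated nodes with offsets in $[-\alpha,\alpha]$, it gives $(\frac8{\pi^2}+o(1))\log n$ at $\alpha=\frac14$ and

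$$n^{1-\frac1{4\alpha}+o(1)},\qquad \tfrac14<\alpha<\tfrac12.$$

This exponent is smaller than both $\frac12$ and $4\alpha-1$. For the offsets $0$ and $\frac12$, no arrangement is asymptotically worse than the one in [8], whereas any third offset doubles the worst case. Theorem 2.10 gives the exact order on finer grids.

## 2 Setup and main results

From now on, all nodes are critically separated, and $S\subset\mathbb R$ is nonempty and closed with $S+1=S$. We study

$$\kappa_n(S):=\sup\{\operatorname{cond}A:\ m\in\mathbb N,\ x_j\in S,\ x_{j+1}-x_j\ge1,\ j=1,\dots,m\},$$

which is invariant under translations of $S$. A *gap* is a component of $\mathbb R\setminus S$, and $\Gamma$ is the length of a longest gap. With $\max\emptyset:=0$, the nondecreasing function

$$\gamma(u):=\inf_{a\in\mathbb R}\ \max\{|J|:\ J\text{ is a gap meeting }[a,a+u]\}\le\Gamma$$

measures the step length needed to cover the distance $u$ by stepping on points of $S$. For $\Gamma<\frac12$, we set

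$$\theta(S):=\frac12\exp\left(-\int_{1/2}^\infty\frac{\gamma(u)}{u\,(u-\gamma(u))}\,\mathrm du\right).\tag{1}$$

Constants $c,C>0$ may change from line to line. They may depend on $S$ and on auxiliary parameters, but not on $n$ or the nodes.

A diagonal unitary similarity turns $\frac1nAA^*$ into the real symmetric matrix

$$G:=\left(\frac{\sin\pi(x_j-x_l)}{n\sin\frac{\pi(x_j-x_l)}n}\right)_{j,l=1,\dots,m}.$$

Let $\Xi:=\frac1n(\mathbb Z+\frac12)$, and let all sums over $\xi$ be restricted to $\Xi$. For $v\in\mathbb R^m$, we write

$$\beta(\xi):=\sum_{j=1}^m v_j\mathrm e^{-2\pi\mathrm i(\xi+\frac12)x_j},\qquad \varepsilon^2:=v^\top Gv=\frac1n\sum_{-1<\xi<0}|\beta(\xi)|^2,$$

and note that $\beta(-1-\xi)=\overline{\beta(\xi)}$.

We work with functions satisfying $f(x+n)=-f(x)$. Integrals and norms are taken over an interval of length $n$, so that $\hat f(\xi):=\int f(x)\mathrm e^{-2\pi\mathrm i\xi x}\mathrm dx$ fulfils $\|f\|^2=\frac1n\sum_\xi|\hat f(\xi)|^2$. Via $z=\mathrm e^{\pi\mathrm ix/n}$, these are the odd functions on the unit circle, and $\sigma$ denotes normalized arc length on that circle.

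The first two lemmata are variants of classical inequalities.

**Lemma 2.1** *We have $\|G-I\|\le1$, and $\|G-I\|\le\sin2\pi\alpha$ if $\operatorname{dist}(x_j,\mathbb Z)\le\alpha\le\frac14$ for all $j$. If the nodes include $x-j$ and $x+D+j$ for $j=0,\dots,k-1$, where $1\le D\le3$ and $k\le n/4$, then*

$$\lambda_{\max}G\ge1+(1-\eta_k)|\sin\pi D|,\qquad\lambda_{\min}G\le1-(1-\eta_k)|\sin\pi D|,$$

*where $\eta_k$ depends only on $k$ and tends to zero.*

Proof. By the Hilbert inequality of Montgomery and Vaughan [11, Thm. 1], the antisymmetric matrix with off-diagonal entries $1/(n\sin\frac{\pi(x_j-x_l)}n)$ has norm at most $1$. For $\|v\|=1$ and $y^2:=\sum_jv_j^2\sin^2\pi x_j$, the addition theorem gives $|v^\top(G-I)v|\le2y\sqrt{1-y^2}$. This proves the first two claims.

The two blocks of nodes yield a principal submatrix $\begin{pmatrix}I&T\\T^\top&I\end{pmatrix}$ with extremal eigenvalues $1\pm\|T\|$. After changing signs of rows and columns, we have $T_{j,l}\ge|\sin\pi D|/(\pi(j+l+3))$. The sections of the Hilbert matrix $(1/(j+l+3))_{j,l\ge0}$ have norms tending to $\pi$. □

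The next estimate is a discrete form of an inequality of Ingham [7] and Mordell [12], to whom the comparison with integer nodes goes back.

**Lemma 2.2** *We have $\max_j|v_j|\le\sqrt3\,\varepsilon$.*

Proof. We may assume that the node in question is $0$ and that all nodes lie in $(-\frac n2,\frac n2]$. For each non-integer node $y$, let $y'$ be obtained by rounding towards zero. These integers are distinct and are not nodes. With $t(x):=\tan\frac{\pi x}n$, put

$$R_\pm(t):=\prod_{\pm y>0}\frac{1-t/t(y)}{1-t/t(y')}=c_\pm+\sum_{\pm y>0}\frac{p_y}{1-t/t(y')}.$$

Zeros and poles interlace, so $p_y>0$ and $c_\pm\ge0$. Evaluation at $0$ gives $\sum_{\pm y>0}p_y\le1$, and $0<R_\pm(t)\le1$ for $\pm t\le0$. The function

$$E(x):=\frac{\sin\pi x}{n\sin\frac{\pi x}n}R_+(t(x))R_-(t(x))$$

is a multiple of a product of $n-1$ factors $\sin\frac{\pi(x-a)}n$. It thus lies in the span of $\mathrm e^{-2\pi\mathrm i(\xi+1/2)x}$, $-1<\xi<0$. It equals $1$ at $0$ and vanishes at all other nodes. At the nonzero integers in $(-\frac n2,\frac n2]$ it vanishes as well, except that $|E(y')|\le p_y\cos\frac{\pi y'}n$. Hence $\sum_{k=0}^{n-1}|E(k)|^2\le3$. Parseval's identity and the Cauchy–Schwarz inequality give $|\sum_jv_jE(x_j)|\le\sqrt3\,\varepsilon$. □

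Now we pass from vectors to analytic functions. Let $b(x):=v_j\mathrm e^{-\pi\mathrm ix_j}$ for $|x-x_j|<\frac12$, extended by $b(x+n)=-b(x)$ and by zero elsewhere. By separation, $b$ is well defined and $\|b\|=\|v\|$. For nodes in $S$, its values lie in the union of lines

$$\mathcal K:=\{\rho\,\mathrm e^{-\pi\mathrm is}:\ \rho\in\mathbb R,\ s\in S\}.$$

We split $b=B+g+r$ into the parts with frequencies $0<\xi<\frac12$, $-\frac12<\xi<0$, and $|\xi|\ge\frac12$. In particular, $B$ is an odd polynomial in $z$.

**Lemma 2.3** *We have*

$$\|g\|\le\varepsilon/\sqrt2,\qquad\|b-B\|\le2\varepsilon,\qquad\|B'\|\le6\varepsilon,\qquad\|B\|_\infty\le10\varepsilon,$$

*where the derivative is taken with respect to $x$.*

Proof. With $\operatorname{sinc}\xi:=\sin(\pi\xi)/(\pi\xi)$, we have $\hat b(\xi)=\operatorname{sinc}(\xi)\beta(\xi)$. The symmetry of $\beta$ gives the first bound.

Multiplying $b$ by $\mathrm e^{-2\pi\mathrm i(x-x_j)}$ on the $j$-th interval produces a function orthogonal to $b$, with coefficients $\operatorname{sinc}(\xi+1)\beta(\xi)$. Since $\operatorname{sinc}(\xi+1)=-\frac\xi{\xi+1}\operatorname{sinc}\xi$, we obtain

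$$\frac1n\sum_{\xi\notin(-1,0)}\frac\xi{\xi+1}|\hat b(\xi)|^2=\frac1n\sum_{-1<\xi<0}\operatorname{sinc}(\xi)\operatorname{sinc}(\xi+1)|\beta(\xi)|^2\le\varepsilon^2.$$

This is the identity behind Selberg's minorant for an interval of length one, cf. [13]. The weight $\xi/(\xi+1)$ is at least $\frac13$ for $\xi\ge\frac12$ and for $\xi<-1$, and at least $\frac43\xi^2$ for $0<\xi<\frac12$. Therefore $\|b-B\|^2\le\varepsilon^2+3\varepsilon^2$ and $\|B'\|^2\le3\pi^2\varepsilon^2$. Finally, Lemma 2.2 gives

$$|B(x)|\le\|B\|_{L^2(x,x+1)}+\|B'\|_{L^2(x,x+1)}\le(\sqrt3+2+6)\varepsilon.\qquad\square$$

For the converse direction, choose points $s_0>s_1>\dots>s_P=s_0-1$ in $S$ with $P\ge2$, and numbers $c_1<\dots<c_P<c_{P+1}:=c_1+n$. Put $\mu_i:=s_{i-1}-s_i$ and

$$W:=\omega z\prod_{i=1}^P\left(1-z^2\mathrm e^{-2\pi\mathrm ic_i/n}\right)^{-\mu_i},\qquad|W(x)|=\prod_{i=1}^P\left|2\sin\frac{\pi(x-c_i)}n\right|^{-\mu_i},$$

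where $|\omega|=1$. This is an odd function in the Hardy space $H^1$. As $\sum_i\mu_i=1$, its argument is constant between consecutive $c_i$ and jumps by $\pi\mu_i$ at $c_i$. We choose $\omega$ such that $\arg W=-\pi s_i$ on $(c_i,c_{i+1})$. Let $d(x)$ be the distance from $x$ to $\{c_1,\dots,c_P\}+n\mathbb Z$, and let $\chi:=\min\{1,\max\{0,2d-1\}\}$. Note that $|W'|\le C|W|/d$.

**Lemma 2.4** *Let $\phi$ be real, $n$-periodic, and continuously differentiable where $d>0$. Let $f:=\chi\phi W$, and let $V\in H^1$ be odd. Then the nodes*

$$(s_i+\mathbb Z)\cap[c_i+\tfrac12,c_{i+1}-\tfrac12],\qquad i=1,\dots,P,$$

*are critically separated, and the real vector $v_j:=\mathrm e^{\pi\mathrm ix_j}f(x_j)$ satisfies*

$$\|v\|\ge\|f\|-\|f'\|,\qquad\varepsilon\le\sqrt2\,\|f-V\|_{L^2(d\ge1)}+\sqrt2\,\|f-V\|_{L^1(d<1)}+\sqrt P\,\|f'\|.$$

Proof. The separation is clear. Let $f_i$ be the Lipschitz function on $\mathbb R$ which equals $f$ on $[c_i,c_{i+1}]$ and vanishes elsewhere. The step function with value $f_i(x)$ on $[x,x+1)$, $x\in s_i+\mathbb Z$, has $L^2$-distance at most $\|f_i'\|$ from $f_i$. This gives the first estimate.

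Poisson summation yields

$$\beta(\xi)=\hat f(\xi)+\sum_{i=1}^P\sum_{k\ne0}\mathrm e^{2\pi\mathrm iks_i}\hat f_i(\xi+k).$$

For $-\frac12\le\xi<0$, the squared modulus of the inner sum is at most $\frac14\sum_k|\widehat{f_i'}(\xi+k)|^2$ by the Cauchy–Schwarz inequality. Using the symmetry of $\beta$ and $\hat V(\xi)=0$ for $\xi<0$, we get

$$\frac\varepsilon{\sqrt2}\le\Big(\frac1n\sum_{-1/2\le\xi<0}|\widehat{f-V}(\xi)|^2\Big)^{1/2}+\frac12\sum_{i=1}^P\|f_i'\|.$$

We estimate the part of $f-V$ on $\{d\ge1\}$ by Parseval's identity. For the other part, each of the at most $n$ coefficients is bounded by the $L^1$-norm. □

The next two lemmata identify the exponent (1). The upper bound combines two classical tools, the representation of integral means by the Nevanlinna counting function, cf. [4], and trigonometric convexity, cf. [9].

**Lemma 2.5** *If $\Gamma<\frac12$, then $\kappa_n(S)\le n^{\theta(S)+o(1)}$.*

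Proof. Let $v\ne0$ and $F:=B/(10\varepsilon)$. By Lemma 2.3, this polynomial satisfies

$$F(0)=0,\qquad|F(z)|\le1\ \text{ for }|z|\le1,\qquad\int\operatorname{dist}(F,\mathcal K)^2\,\mathrm d\sigma\le\frac1n.\tag{2}$$

Since $\lambda_{\max}G\le2$ and $\|v\|\le\|B\|+2\varepsilon$, it suffices to show that (2) implies $n\int|F|^2\mathrm d\sigma\le n^{2\theta(S)+o(1)}$, uniformly in $F$.

For $w\ne0$, let $N(w):=\int\log|1-F/w|\,\mathrm d\sigma$. By Jensen's formula, $N$ is continuous and nonnegative, and it vanishes for $|w|\ge1$. Clearly $N(w)\le\log(2/|w|)$ for $|w|\le1$. Away from the origin, $\frac1{2\pi}\Delta N$ is the image of $\sigma$ under $F$. For $t>0$, define the continuous $2$-periodic function

$$h_t(s):=\int_0^1N(\rho\,\mathrm e^{-\pi\mathrm is})\rho^{t-1}\,\mathrm d\rho,\qquad0\le h_t\le C_t.$$

Let $\nu_t$ be the image of $|F|^t\mathrm d\sigma$ under $-\frac1\pi\arg F$, viewed as a $2$-periodic measure. We test $\Delta N$ with $\rho^t\psi(s)$, where $\psi$ is smooth and $2$-periodic. Cutting this function off at a small radius $\rho_0$ causes an error $O(\rho_0^t\log(1/\rho_0))$, so we obtain

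$$h_t''+\pi^2t^2h_t=2\pi^2\nu_t\ge0\tag{3}$$

in the sense of distributions. Integration against a sine arch gives

$$h_t(s)+h_t(s+1/t)=\frac{2\pi}t\int_s^{s+1/t}\sin\pi t(y-s)\,\mathrm d\nu_t(y).\tag{4}$$

On an interval $[a,a']$ of length less than $1/t$, the maximum principle for (3) gives

$$h_t\le\frac{\max\{h_t(a),h_t(a')\}}{\cos\frac{\pi t(a'-a)}2}.\tag{5}$$

Put $H_t:=n\max_sh_t(s)$. We claim that for $0<t'<t\le2$, $0<u<1/t$, and $0<\delta<\gamma(u)$,

$$H_t\le CH_{t'}^{\vartheta},\qquad\vartheta:=\frac{1-\delta t}{1-\delta t'}.\tag{6}$$

For $\delta=0$, this inequality holds trivially.

To prove the claim, choose $\eta>0$ with $\delta+2\eta\le\gamma(u)$ and $u+2\eta<1/t$. In every gap $(a,a')$ of length at least $\gamma(u)$, mark the points $a+\eta$ and $a'-\eta$. Each marked point is an endpoint of an interval of length $\delta$ at distance at least $\eta$ from $S$. On the corresponding sector, $\operatorname{dist}(w,\mathcal K)\ge|w|\sin\pi\eta$. Since $1/\delta>2$, the bounds (2) show that this interval has $\nu_{1/\delta}$-measure at most $C/n$. Hence $nh_{1/\delta}\le C$ at all marked points by (4). At these points, Hölder's inequality yields

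$$nh_t\le(nh_{t'})^\vartheta(nh_{1/\delta})^{1-\vartheta}\le CH_{t'}^\vartheta.$$

Every closed interval of length $u$ meets a gap of length at least $\gamma(u)$. Consecutive marked points therefore have distance at most $\max\{\Gamma,u+2\eta\}<1/t$, and (5) proves (6).

Now fix $k\ge3$, and put $t_i:=2i/k$ and $\delta_i:=(1-\frac1k)\gamma(\frac1{t_i}-\frac1k)$. Starting from $H_{t_1}\le Cn$, repeated use of (6) gives $H_2\le Cn^{E_k}$ with

$$E_k:=\prod_{i=2}^k\frac{1-\delta_it_i}{1-\delta_it_{i-1}}=\exp\left(-\sum_{i=2}^k\int_{t_{i-1}}^{t_i}\frac{\delta_i\,\mathrm dt}{1-\delta_it}\right).$$

The integrands are at most $\Gamma/(1-2\Gamma)$, and $\gamma$ is continuous almost everywhere. By dominated convergence and the substitution $u=1/t$,

$$\lim_{k\to\infty}E_k=\exp\left(-\int_0^2\frac{\gamma(1/t)}{1-t\gamma(1/t)}\,\mathrm dt\right)=2\theta(S).$$

Finally, integrating (3) over a period shows $n\int|F|^2\mathrm d\sigma=2n\int_0^2h_2\,\mathrm ds\le4H_2$. □

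The matching nodes form finitely many blocks whose lengths are different powers of $n$.

**Lemma 2.6** *If $\Gamma<\frac12$, then $\kappa_n(S)\ge n^{\theta(S)-o(1)}$. If in addition $S$ is finite modulo $1$, then $\kappa_n(S)\ge c\,n^{\theta(S)}$.*

Proof. Let $S_M\subset S$ consist of the leftmost and rightmost points of $S$ in the intervals $[\frac kM,\frac{k+1}M]$, $k\in\mathbb Z$. Each gap of $S_M$ is a gap of $S$ or has length at most $1/M$. Hence $\liminf_M\theta(S_M)\ge\theta(S)$, and it suffices to prove the second claim.

Let $\gamma_1:=\Gamma$, and let $I_1$ be the closed interval between a longest gap and its translate by $1$. Given $I_k$ of length $u_k>\frac12$, remove a longest gap from $I_k$ and call the length of this gap $\gamma_{k+1}$. If one of the two remaining intervals is longer than $\frac12$, call it $I_{k+1}$. Otherwise stop and put $L:=k$. Set $I_0:=\mathbb R$, $u_0:=\infty$, and $u_{L+1}:=\frac12$.

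The interval $I_k$ contains no gap longer than $\gamma_{k+1}$. Removing the first $k+1$ chosen gaps and their translates from $\mathbb R$ leaves intervals of length at most $u_{k+1}$. Thus $\gamma(u)=\gamma_{k+1}$ for $u_{k+1}<u\le u_k$, and (1) becomes

$$\theta(S)=\Big(\frac12-\gamma_{L+1}\Big)\prod_{k=1}^L\frac{u_k-\gamma_k}{u_k-\gamma_{k+1}}.\tag{7}$$

Define scales $n=\ell_0\ge\ell_1\ge\dots\ge\ell_L$ by $\ell_k^{u_k-\gamma_{k+1}}=\ell_{k-1}^{u_k-\gamma_k}$. Then $\ell_L^{1/2-\gamma_{L+1}}=n^{\theta(S)}$.

Let $s_0>\dots>s_P$ be all points of $S$ in $I_1$ together with the right endpoint $s_0$ of the gap to the right of $I_1$. Let $k(i)$ be the largest $k$ with $(s_i,s_{i-1})\subset I_k$. Then

$$\mu_i\le\gamma_{k(i)+1},\qquad\sum_{k(i)\ge k}\mu_i=u_k\quad(k\ge1).$$

Choose $i_0$ with $k(i_0)=L$ and put $c_i:=(i-i_0)\ell_{k(i)}/(4P)$. As the $I_k$ are nested, $\ell_{k(i)}$ does not decrease when $i$ moves away from $i_0$. So the $c_i$ increase, $|c_i|\le\ell_{k(i)}/4$, and $|c_i-c_j|\ge\max\{\ell_{k(i)},\ell_{k(j)}\}/(4P)$ for $i\ne j$.

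The numbers

$$M_k:=\prod_{j=1}^P\left(\frac n{\max\{\ell_k,\ell_{k(j)}\}}\right)^{\mu_j}$$

satisfy $M_0=1$ and $M_k=M_{k-1}(\ell_{k-1}/\ell_k)^{u_k}$. Our choice of scales therefore gives $M_k\ell_k^{\gamma_{k+1}}=n^\Gamma$ for $k=0,\dots,L$.

Let $|x|\le n/2$, let $c_i$ be nearest to $x$, and put $k=k(i)$. Since $|x-c_j|\ge|c_i-c_j|/2$ for all $j$,

$$|W(x)|\le CM_k\left(\frac{\ell_k}{d(x)}\right)^{\mu_i}\le Cn^\Gamma\max\{1,d(x)^{-1/2}\}.$$

On the other hand, $|W(x)|\ge cM_L$ for $|x|\le\ell_L/2$. For $f=\chi W$ and large $n$, it follows that

$$\|f'\|+\|f-W\|_{L^1}\le Cn^\Gamma,\qquad\|f\|\ge cM_L\ell_L^{1/2}=c\,n^{\Gamma+\theta(S)}.$$

Lemma 2.4 with $V=W$ and $\lambda_{\max}G\ge1$ give $\operatorname{cond}A\ge\|v\|/\varepsilon\ge c\,n^{\theta(S)}$. □

It remains to treat $\Gamma=\frac12$. We speak of *case A* if $S$ is a translate of $\frac12\mathbb Z$ and of *case B* otherwise, and we set

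$$\tau:=\frac\pi{2\log n}\ \text{ in case A},\qquad\tau:=\frac\pi{4\log n}\ \text{ in case B}.$$

The upper bound uses an analytic multiplier, in the spirit of Helson and Szegő [5].

**Lemma 2.7** *If $\Gamma=\frac12$, then $\kappa_n(S)\le(1+o(1))\frac2{\pi\tau}$.*

Proof. After a translation, $x_j\in\delta_j+\mathbb Z$ with $|\delta_j|\le\frac14$, and $\delta_j=\pm\frac14$ in case A. Fix $0<\eta<1$ and a smooth function $0\le\psi\le1$ supported in $(-\frac12,\frac12)$ with $\int\psi\ge1-\eta$. Let $Y$ be the $n$-periodic extension of $\frac\pi2\sum_j\operatorname{sgn}(\delta_j)\psi(x-x_j)$, where $\operatorname{sgn}0:=1$, and put

$$X(x):=\frac1n\int_0^{n/2}\big(Y(x+y)-Y(x-y)\big)\cot\frac{\pi y}n\,\mathrm dy.$$

Then $X+\mathrm iY$ extends analytically to the disk. We have $|Y|\le\frac\pi2$ and $|Y'|+|Y''|\le C$. Splitting the integral at $y=1$ gives $|X|\le\log n+C$. Differentiating and integrating by parts gives $|X'|\le C$.

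Let $\tau':=(1-\eta)\tau$ and

$$Q:=\tan\big(\varphi+\tau'(X+\mathrm iY)\big),$$

where $\varphi:=0$ in case A and $\varphi:=\frac\pi4$ in case B. For large $n$, the real part of the argument stays in a fixed compact subinterval of $(-\frac\pi2,\frac\pi2)$ or $(0,\frac\pi2)$, respectively. Hence $Q$ is analytic in the disk, and on the circle

$$|Q|\le C,\qquad|Q'|\le C\tau,\qquad\operatorname{Im}Q=\tau'Y(1+|Q|^2)+O(\tau^2).$$

Moreover, $\operatorname{Im}Q$ has the sign of $Y$, and $\operatorname{Re}Q\ge c\ge|\operatorname{Im}Q|$ in case B. In both cases, we get for $|x-x_j|<\frac12$ that

$$\operatorname{Re}(Qb^2)=|b|^2\big(\operatorname{Re}Q\cos2\pi\delta_j+\operatorname{Im}Q\sin2\pi\delta_j\big)\ge|b|^2|\operatorname{Im}Q|.$$

Let $\|v\|=1$. On each of these intervals, $b$ is constant and $Q$ varies by $O(\tau)$. Thus

$$\operatorname{Re}\int Qb^2\ge(1-\eta)^2\frac{\pi\tau}2\big(1+\|Qb\|^2\big)-C\tau^2.\tag{8}$$

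Assume that $\varepsilon\le\pi\tau$. Analyticity gives $\int QB^2=0$. Since $r$ only has frequencies $|\xi|\ge\frac12$, Lemma 2.3 gives $|\int QBr|\le\frac1\pi\|(QB)'\|\,\|r\|\le C\tau^2$. Expanding $b=B+g+r$, we obtain

$$\Big|\int Qb^2\Big|\le2\Big|\int Qbg\Big|+C\tau^2\le\frac\varepsilon{\sqrt2}\big(1+\|Qb\|^2\big)+C\tau^2.$$

Comparison with (8) shows $\varepsilon\ge(1-\eta)^2\pi\tau/\sqrt2-C\tau^2$, which also holds if $\varepsilon>\pi\tau$. The claim follows since $\lambda_{\max}G\le2$ and $\eta$ is arbitrary. □

**Lemma 2.8** *If $\Gamma=\frac12$, then $\kappa_n(S)\ge(1-o(1))\frac2{\pi\tau}$.*

Proof. We apply Lemma 2.4 with $c_1=0$, $c_P=\frac n2$, and $\mu_P=\frac12$. In case A, take $P=2$ and $\ell:=1$. In case B, a third offset is available, and we take $P=3$, $\mu_1+\mu_2=\frac12$, and

$$c_2=\ell:=(\log n)^{1/\min\{\mu_1,\mu_2\}}.$$

Define

$$U=X+\mathrm iY:=\log n+\log(1+z^2)-2\sum_{i<P}\mu_i\log\big(1-z^2\mathrm e^{-2\pi\mathrm ic_i/n}\big).$$

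The imaginary part $Y$ is bounded in the disk. On the circle, $|Y|\le\frac\pi2+o(1)$ and $|X'|\le C/d$. We choose $V:=W\sin\tau U\in H^1$ and $f:=\chi W\sin\tau X$, and note that

$$|\sin\tau U-\sin\tau X|\le\tau|Y||\cos\tau X|+C\tau^2.\tag{9}$$

On the set $\ell\log n\le|x|\le\frac n2-1$, the variable $y:=\log(n|\cot\frac{\pi x}n|)$ satisfies

$$X=y+o(1),\qquad|W|^2\,\mathrm dx=(1+o(1))\frac n{4\pi}|\mathrm dy|.$$

It runs twice through an interval from $O(1)$ to $2\log n-O(\log\log n)$. The rest of $\{d\ge1\}$ contributes $O(n\log\log n)$ to $\int|W|^2$. Both $\sin^2\tau y$ and $\cos^2\tau y$ have integral $\log n$ over $[0,2\log n]$. Together with (9), this gives

$$\|f\|^2\ge(1-o(1))\frac{n\log n}{2\pi},\qquad\|f-V\|_{L^2(d\ge1)}\le(1+o(1))\frac{\pi\tau}2\|f\|.$$

For the remaining terms in Lemma 2.4, we check that

$$|W|\,\big(|\sin\tau X|+\tau\big)\le C\tau\sqrt n\,\max\{1,d^{-3/4}\}.\tag{10}$$

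For $\frac n4\le|x|\le\frac n2$, this follows from $|W|\le C\sqrt{n/d}$ and $|X|\le C+|\log d|$. For $|x|\le\frac n4$ in case A, the same bounds hold with $X-2\log n$ in place of $X$, and $2\tau\log n=\pi$. For $|x|\le\frac n4$ in case B, let $c_i$ be the nearer one of $c_1,c_2$. Then $|W|\le C\sqrt n\,\ell^{\mu_i-1/2}d^{-\mu_i}\le C\tau\sqrt n\,d^{-\mu_i}$.

By (9) and (10), we have $|f'|\le C\tau\sqrt n/d$ on $\{d\ge\frac12\}$ and

$$\|f'\|+\|f-V\|_{L^1(d<1)}\le C\tau\sqrt n=o(\tau\|f\|).$$

Lemma 2.4 now yields $\varepsilon/\|v\|\le(1+o(1))\pi\tau/\sqrt2$. The two blocks of nodes next to $\frac n2$ have distance $\frac32$ or $\frac52$, so $\lambda_{\max}G\to2$ by Lemma 2.1. □

**Theorem 2.9** *Let $S\subset\mathbb R$ be a fixed nonempty closed set with $S+1=S$, and let $\Gamma$ be the length of its longest gap. As $n\to\infty$, the largest condition number of critically separated nodes in $S$ behaves as follows.*

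*(i) If $\Gamma>\frac12$, then*

$$\sup_n\kappa_n(S)=\lim_{n\to\infty}\kappa_n(S)=\sqrt{\frac{1+\sin\pi\Gamma}{1-\sin\pi\Gamma}}.$$

*(ii) If $\Gamma=\frac12$, then*

$$\kappa_n(S)=\begin{cases}\big(\frac4{\pi^2}+o(1)\big)\log n,&\text{if }S\text{ is a translate of }\frac12\mathbb Z,\\[1mm]\big(\frac8{\pi^2}+o(1)\big)\log n,&\text{otherwise}.\end{cases}$$

*(iii) If $\Gamma<\frac12$, then $\kappa_n(S)=n^{\theta(S)+o(1)}$ with $\theta(S)$ given by (1).*

Proof. In (i), we may assume $\pm\alpha\in S\subset[-\alpha,\alpha]+\mathbb Z$ with $2\alpha=1-\Gamma$. Both bounds then follow from Lemma 2.1, with $D=1+2\alpha$. Part (ii) combines Lemmata 2.7 and 2.8, and part (iii) combines Lemmata 2.5 and 2.6. □

On oversampled grids, the factor $n^{o(1)}$ can be removed, and $n$ can be replaced by the number of nodes in the upper bound.

**Theorem 2.10** *There is an absolute constant $C$ with the following property. Let $p\ge3$ be an integer, let the nodes be critically separated and lie in $\frac1p\mathbb Z$, and let $a\in\mathbb C^m$. Then the $k$-th largest of the numbers $|a_j|$ is at most*

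$$C\,k^{-1/p}\,\frac{\|A^*a\|}{\sqrt n}.$$

*In particular, $\operatorname{cond}A\le Cm^{1/2-1/p}$, and for some $c_p>0$,*

$$c_p\,n^{1/2-1/p}\le\kappa_n\big(\tfrac1p\mathbb Z\big)\le C\,n^{1/2-1/p}.$$

Proof. Splitting into real and imaginary parts, it suffices to prove the first bound for $v\in\mathbb R^m$, with $\varepsilon$ in place of $\|A^*a\|/\sqrt n$. Here $\mathcal K=\{w:w^p\in\mathbb R\}$, and $|\sin py|\le p|\sin y|$ gives

$$|\operatorname{Im}B^p|\le p|B|^{p-1}|b-B|.$$

Kolmogorov's theorem on conjugate functions [15] states that $t\,\sigma(|F|>t)\le C\int|\operatorname{Im}F|\,\mathrm d\sigma$ for all $t>0$ and all polynomials $F$ with $F(0)=0$. We apply it to $B^p$. With $M:=\sup_{t>0}t^p|\{|B|>t\}|<\infty$, Lemma 2.3 yields

$$M\le Cp\,\varepsilon\Big(\int|B|^{2p-2}\Big)^{1/2},\qquad\int|B|^{2p-2}\le\frac{2p-2}{p-2}\,M\,(10\varepsilon)^{p-2}.$$

Hence $M\le(C\varepsilon)^p$ with an absolute constant. For $0<t\le\varepsilon$, we conclude

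$$\#\{j:|v_j|>2t\}=|\{|b|>2t\}|\le\frac M{t^p}+\frac{4\varepsilon^2}{t^2}\le\Big(\frac{C\varepsilon}t\Big)^p.$$

For $t>\varepsilon$, this set is empty by Lemma 2.2. This proves the first bound. The upper bounds on the condition number follow from $\sum_{k\le m}k^{-2/p}\le3m^{1-2/p}$ and $\lambda_{\max}G\le2$. The lower bound is Lemma 2.6, since $\gamma\equiv\frac1p$ gives $\theta=\frac12-\frac1p$. □

**Remark 2.11** For $S=[-\alpha,\alpha]+\mathbb Z$ with $\frac14<\alpha\le\frac12$, we have $\gamma(u)=0$ for $u\le2\alpha$ and $\gamma(u)=1-2\alpha$ otherwise. This gives the exponent $1-\frac1{4\alpha}$ stated in the introduction. For the periodized middle thirds Cantor set, $\gamma(u)=\frac19$ on $[\frac12,\frac23]$ and $\gamma(u)=\frac13$ beyond, so the exponent is $\frac7{30}$. If the procedure in Lemma 2.6 stops at $L=1$, then (7) is the harmonic mean of $\frac12-\gamma_1$ and $\frac12-\gamma_2$.

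In case A with odd $n$ and $s_1=\frac34$, the nodes in Lemma 2.8 are a translate of those in [8]. That example is thus asymptotically the worst one on the half-integer grid.

Theorem 2.9(i) is an elementary consequence of Hilbert's inequality and is included for completeness. The order $\log n$ in (ii), without the constants, also follows from [8] and [2]. In (iii), we have determined the factor $n^{o(1)}$ up to constants only for the grids of Theorem 2.10.
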